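# On the Escape Efficiency of Sharpness-Aware Minimization: Exit Times of the Mini-Batch Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Park argued that Sharpness-Aware Minimization (SAM) escapes a minimum faster than SGD because its worst-case loss is sharper and shallower. We replace this geometric argument by exit-time theorems for the algorithm itself, which is discrete, normalized and uses one mini-batch twice. On quadratic valleys, we prove that SAM escapes exponentially faster than SGD for every radius $\rho$, batch size and dimension. The escape exponent is of order $1/(1+\rho)$, and we compute it in two regimes. The speed-up holds for all radii if and only if the ascent and descent batches overlap by at least one half. On smooth non-convex valleys, we determine the first-order gain. This gain cancels when the exit is through a saddle, and we compute the second-order term, which can have either sign.

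**Keywords** Sharpness-Aware Minimization, Escape Efficiency, Mean Exit Time, Large Deviations

# Chapter 1. Introduction

Flat minima have long been associated with good generalization [2], and SAM [3] was designed to find them. One explanation of its success is that it leaves sharp minima quickly. Park [1, Theorem 3.2.1] considered a loss $\mathcal L$ that is quadratic on a ball of radius $r>\rho$, and the surrogate $\tilde{\mathcal L}(w)=\max_{|\epsilon|\le\rho}\mathcal L(w+\epsilon)$. The theorem states that the surrogate is shallower by $\lambda_{\max}\rho^2/2$ and sharper by a factor of at least $r/(r-\rho)$. Faster escape is then inferred from an exit-time formula for SGD [4].

This inference leaves the question open. The surrogate has no Hessian at its minimum, so the formula does not apply to it. Moreover, SAM is not SGD on the surrogate.

Later work studied other aspects of escape. The closest to ours is by Compagnoni et al. [5]. They derived finite-horizon diffusion approximations of SAM for $\rho=O(\sqrt\eta)$, where $\eta$ is the learning rate. For the diffusion model of *unnormalized* SAM on a quadratic, they found that the stationary variances grow by the factors $1+\rho\lambda_i$. Linear stability analyses [6, 7] constrain the minima at which SAM can be stable. Dufort-Labbé et al. [8] treat escape from wells narrower than the scale on which SAM oscillates, and Kim et al. [9] study slow diffusion near saddles. For SGD, large-deviation estimates are available on general landscapes [11]. We know of no earlier comparison of the exit exponents of SAM and SGD at a stable minimum and a fixed radius.

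We prove two main statements: (a) **SAM escapes a quadratic valley exponentially faster than SGD at every radius**, and (b) **this is caused by reuse of the batch, and can be reversed at a saddle**. Our contributions are the following.

- We identify the escape exponent of SAM and bound it on both sides. The result allows random batch Hessians, so it covers mini-batch least squares.
- We find the exact batch-overlap threshold for faster escape. We also show that SGD on $\tilde{\mathcal L}$, with the domain and noise unchanged, escapes more slowly than SGD on $\mathcal L$.
- For small radii, we remove the quadratic assumption and find the change of depth that governs the exit time.
- We prove that periodic use of SAM also accelerates escape, as Park speculated.

# Chapter 2. Preliminaries

Section 2.1 defines the algorithm, and Section 2.2 gives the escape problem and our assumptions.

**Primitives** The local minimum is $0\in\mathbb R^d$, with $\mathcal L(0)=0$. We write $|\cdot|$ for the Euclidean norm, $\hat g=g/|g|$, and $B_r(w)$ for an open ball. A *domain* is a bounded open set $D\ni0$ with $\partial D=\partial\bar D$. We put $r=\operatorname{dist}(0,\partial D)$.

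## 2.1 Sharpness-Aware Minimization

At each step, SAM draws an independent batch loss $\mathcal L_B$ of batch size $B$ and sets

$$w_{t+1}=w_t-\eta G,\qquad G=\nabla\mathcal L_B(w_t+\rho\hat g),\qquad g=\nabla\mathcal L_B(w_t).\tag{2.1}$$

The case $\rho=0$ is SGD.

## 2.2 Escape Efficiency

**Definition 2.2.1.** (Escape exponent) Let $w_0=0$ and $\nu=\min\{t\eta:w_t\notin D\}$. The escape efficiency is $1/\mathbb E\nu$, as in [1, 4]. The *escape exponent* is

$$V(\rho)=\lim_{\eta\to0}\frac\eta B\ln\mathbb E\nu .$$

Where existence of the limit is not asserted, a statement about $V$ applies to both the lower and the upper limit. A smaller exponent means exponentially faster escape.

**Assumption 2.2.2.** (Quadratic valley) Within distance $\rho$ of $D$, we have $\nabla\mathcal L_B(w)=Aw+\xi$. Here $A$ is a bounded, nonzero, positive semidefinite random matrix with $\mathbb EA=H\succ0$. Given $A$, the noise is $\xi\sim\mathcal N(0,A\Sigma/B)$, where the fixed matrix $\Sigma\succ0$ commutes with $A$.

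We call $A\equiv H$, $\Sigma=I$ the *standard case*. It is the Hessian-covariance noise model of [1, 4]. The assumption also covers every positive definite covariance commuting with $H$, and least squares with bounded nonzero features and Gaussian label noise. The extreme eigenvalues of $H$ are $\lambda_{\min}$ and $\lambda_{\max}$.

Unlike [1], we prescribe the loss slightly outside $D$, because SAM evaluates gradients there. Theorem 3.2.2(ii) dispenses with this.

**Assumption 2.2.3.** (Smooth valley) The loss is smooth with bounded sublevel sets, and $\nabla\mathcal L_B=\nabla\mathcal L+\xi$ with $\xi\sim\mathcal N(0,sI)$, $s=\sigma^2/B$. The minimum $0$ is nondegenerate, and $\mathcal O$ is its basin under gradient flow. On $\partial\mathcal O$, the loss has a unique minimizer $z$, a nondegenerate saddle of index one. Of the two flow lines leaving $z$, one, called $(\Gamma_t)_{t\in\mathbb R}$, tends to $0$, and the other tends to a different nondegenerate minimum.

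In this setting we write $\Delta\mathcal L=\mathcal L(z)$ and $D_\ell=\mathcal O\cap\{\mathcal L<\ell\}$.

# Chapter 3. Proposed Theory

We describe the mechanism (Section 3.1), and then treat quadratic valleys (Section 3.2), batch overlap (Section 3.3) and general valleys (Section 3.4).

## 3.1 Motivation

In the standard case, $G=g+\rho H\hat g$. On average the second term pulls toward the minimum, which suggests slower escape. But an escape is produced by an atypical run of batches whose descent directions point outward. On those batches the second term also points outward. SAM therefore needs a shorter run than SGD, and a shorter run is exponentially more likely.

## 3.2 Escape Efficiency of SAM

**Theorem 3.2.1.** *(SAM escapes exponentially faster at every radius) Under Assumption 2.2.2, the limit $V(\rho)$ exists for every $\rho\ge0$ and is given by the variational formula (6.4). We have $V(0)=\min_{w\in\partial D}w^\top\Sigma^{-1}w$. There are constants $k_1,k_2>0$, independent of $\rho$, such that*

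$$\frac{V(0)}{1+k_2\rho}\le V(\rho)\le\frac{V(0)}{1+k_1\rho}.\tag{3.1}$$

*In the standard case, $V(0)=r^2$ and*

$$V(\rho)\le\min_{w\in\partial D}w^\top\Big(I+\frac\rho\gamma H\Big)^{-1}w,\qquad\gamma^2=\max_{w\in\bar D}|Hw|^2+\frac{\operatorname{tr}H+2\lambda_{\max}}B.\tag{3.2}$$

For a ball in the standard case, the escape efficiency of SAM thus exceeds that of SGD by a factor of at least

$$\exp\Big[\frac B\eta\Big(\frac{\rho\lambda_{\max}}{\gamma+\rho\lambda_{\max}}\,r^2-o(1)\Big)\Big].$$

The bound increases with $\rho$, and the condition $\rho<r$ is not needed. The value $V(0)=r^2$ differs from the formula in [4], whose action is weighted by the inverse square root of the covariance instead of its inverse. We do not use that formula. The proof is in Section 6.2.

**Theorem 3.2.2.** *(Two explicit regimes) Consider the standard case with $D=B_r(0)$.*

*(i) Suppose that $\varepsilon:=\lambda_{\max}/\operatorname{tr}H+r\lambda_{\max}\sqrt{B/\operatorname{tr}H}\le1/100$. Then for every $\rho>0$,*

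$$V(\rho)=\frac{r^2}{1+\beta\rho\lambda_{\max}\sqrt{B/\operatorname{tr}H}}\qquad\text{for some }\beta\in[1-\varepsilon,\,1+25\varepsilon].$$

*(ii) Let $0<\rho<r$. Assume only that $\mathcal L\in C^1(\mathbb R^d)$ equals $\frac12w^\top Hw$ on $D$, and that $\nabla\mathcal L_B=\nabla\mathcal L+\xi$ with $\xi\sim\mathcal N(0,H/B)$. Then*

$$\limsup_{B\to\infty}V(\rho)\le W:=\begin{cases}(r-\rho)^2+\rho^2/3,&\rho\le r/2,\\ r^3/(6\rho),&\rho\ge r/2.\end{cases}$$

*If $\mathcal L(w)=\lambda|w|^2/2$ on $\mathbb R^d$, then $V(\rho)\to W$.*

Part (i) concerns Hessians of large effective rank. The exponent of SGD on a ball does not depend on $H$, whereas the exponent of SAM is governed by $\lambda_{\max}/\sqrt{\operatorname{tr}H}$. Part (ii) has $W<r^2$ whatever the loss is outside the ball. In both parts the gain is of first order in $\rho$, while the depth reduction in [1] is of second order. The proof is in Section 6.3.

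## 3.3 The Role of the Shared Batch

In the standard case, suppose that the ascent step uses its own gradient

$$a=Hw+\theta\xi+\sqrt{1-\theta^2}\,\xi',\qquad 0\le\theta\le1,$$

where $\xi'$ is an independent copy of $\xi$. Then $G=g+\rho H\hat a$. This describes two batches that share a fraction $\theta$ of their examples. Let $V_\theta$ be the resulting exponent.

**Theorem 3.3.1.** *(The overlap threshold is one half)*

*(i) If $\theta\ge1/2$, then $V_\theta(\rho)<r^2$ for every $\rho>0$.*

*(ii) If $\theta<1/2$, there is $k>0$ such that $V_\theta(\rho)\ge(1+k\rho)r^2$ for all small $\rho$.*

*(iii) Consider SGD on $\tilde{\mathcal L}$, that is, $G=H(w+\epsilon(w))+\xi$ with $\epsilon(w)$ a measurable maximizer in the definition of $\tilde{\mathcal L}$. Its exponent is at least*

$$r^2\Big(1+\frac{\rho\lambda_{\min}}{(r+\rho)\lambda_{\max}}\Big).$$

The mean update does not depend on $\theta$. Hence no argument based only on the mean update can decide whether SAM escapes faster than SGD. The proof is in Section 6.4.

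## 3.4 Escape from Non-Quadratic Valleys

Under Assumption 2.2.3, write $m=\nabla\mathcal L(w)$, $H_w=\nabla^2\mathcal L(w)$ and $g=m+\xi$. Define $F(w)=\mathbb E|g|$ and

$$f(w)=\tfrac12\mathbb E\,\nabla^3\mathcal L(w)[m,\hat g,\hat g]+|\nabla F|^2-\tfrac1s\mathbb E\big(m\cdot H_w\hat g-\nabla F\cdot g\big)^2 .$$

**Theorem 3.4.1.** *(The effective depth under SAM) Under Assumption 2.2.3, the following hold as $\rho\to0$.*

*(i) If $\bar D\subset D_{\Delta\mathcal L}$, then*

$$V(\rho)=\frac2{\sigma^2}\min_{w\in\partial D}\big[\mathcal L(w)-\rho\,(F(w)-F(0))\big]+O(\rho^2).$$

*Here $F>F(0)$ on $\partial D$, so $V(\rho)<V(0)$ for all small $\rho>0$.*

*(ii) If $D=D_\ell$, with $\ell>\Delta\mathcal L$ fixed and sufficiently close to $\Delta\mathcal L$, then*

$$V(\rho)=\frac2{\sigma^2}\big[\Delta\mathcal L+\rho^2J+o(\rho^2)\big],\qquad J=\int_{-\infty}^\infty f(\Gamma_t)\,dt .$$

*Moreover, for a constant $K_{\mathcal L}$ depending only on $\mathcal L$,*

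$$\Big|J-\frac{\operatorname{tr}H_z-\operatorname{tr}H_0}{2d}\Big|\le\frac{K_{\mathcal L}}s .$$

The drift in [5] descends $\mathcal L+\rho F$. Part (i) shows that escape is governed by $\mathcal L-\rho F$, with the opposite sign. Part (ii) replaces the depth correction $-\lambda_{\max}\rho^2/2$ of [1] by $J\rho^2$. The Hessian trace is also known to govern the drift of batch-size-one SAM along a manifold of minima [10]. The proof is in Section 6.5.

**Remarks on the sign of $J$** Take $\mathcal L(x,y)=\frac14(x^2-1)^2+\frac12\big(1+\alpha(1-x^2)^2\big)y^2$, with minimum $(1,0)$ and saddle $(0,0)$. The Hessian traces there are $3$ and $\alpha$. For large $s$ and small $\rho$, SAM leaves this basin exponentially faster than SGD if $\alpha=0$, and exponentially more slowly if $\alpha=9$.

# Chapter 4. Application to Parsimonious SAM

In its early phase, Park's Parsimonious SAM takes one SAM step in every $n$ steps and uses SGD otherwise. Park speculated that this suffices for fast escape [1, Section 4.1]. Let $V^{(n)}(\rho)$ be the exponent of this periodic scheme.

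**Theorem 4.1.** *Under Assumption 2.2.2, for all $n\ge1$ and $\rho>0$, the limit $V^{(n)}(\rho)$ exists and*

$$V^{(n)}(\rho)\le V(\rho/n)<V(0).$$

Thus, as long as the loss is quadratic at the ascent points, multiplying the radius by $n$ compensates for using SAM $n$ times less often. The proof is in Section 6.6.

# Chapter 5. Concluding Remark

SAM escapes quadratic valleys exponentially faster than SGD because its two gradient evaluations share their noise. At small radii the advantage persists inside general valleys, while passage over a saddle is decided by the sign of $J$.

Our results assume conditionally Gaussian noise and take $\eta\to0$ with the other parameters fixed. The bounds in (3.1) are monotone in $\rho$, but we have not proved that $V$ itself is monotone. Large radii in non-quadratic valleys also remain open.

# Chapter 6. Supplementary Materials

## 6.1 Exit-Time Lemmas

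The lemmas of this section are versions of classical Freidlin–Wentzell estimates [12, 13]. The smoothing of subsolutions is standard in Hamilton–Jacobi theory [16]. We include proofs to cover our chains. The letters $c,K$ denote positive constants that may change.

Consider $w_{t+1}=w_t-\eta G_t(w_t)$, where the random fields $G_t$ are independent and their laws have period $n$. Only Section 6.6 uses $n>1$. Put

$$\Lambda_t(w,p)=\ln\mathbb Ee^{-p\cdot G_t(w)},\qquad\Lambda=\frac1n\sum_{t<n}\Lambda_t,\qquad\Lambda^*(w,v)=\sup_p\,[p\cdot v-\Lambda(w,p)],$$

and let $b(w)=-\nabla_p\Lambda(w,0)$ be the mean update direction. Under Assumption 2.2.2 we extend the formula for $\nabla\mathcal L_B$ to $\mathbb R^d$, which does not change $\nu$.

In all our models, $G_t$ is a conditionally Gaussian vector plus a locally bounded term. The conditional covariance is bounded and has positive definite mean. So, locally uniformly in $w$, each exponential moment of $|G_t|$ is bounded and $\Lambda\ge c|p|^2-K$. Also, $\Lambda$ is strictly convex in $p$.

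The vector being normalized is almost surely nonzero. Hence $\Lambda_t$, $\nabla_p\Lambda_t$ and $\Lambda^*$ are continuous, except in Theorem 3.3.1(iii).

For any other law $Q$ of the batch, Jensen's inequality gives, when $n=1$,

$$\Lambda^*(w,-\mathbb E_QG)\le\mathrm{KL}(Q\,\|\,P).\tag{6.1}$$

The *action* of a piecewise $C^1$ path $\psi$ is $\int\Lambda^*(\psi,\dot\psi)\,dt$. Let $S(x,y)$ be the infimum of the action over paths from $x$ to $y$ of any duration. Solutions of $\dot w=-b(w)$ have zero action. On bounded sets, straight segments give

$$S(x,y)\le K|x-y|.\tag{6.2}$$

**Lemma 6.1.1.** *Let $0\in U\subset D'\subset D$ with $D'$ open. Let $\phi$ be $C^1$ near $\bar D'$, with $\sup_{\bar D'\setminus U}\Lambda(w,\nabla\phi)<0$. Then*

$$BV\ge\min_{\partial D'}\phi-\sup_U\phi .$$

*For $n=1$, continuity of $\Lambda$ in $w$ is not needed.*

*Proof.* Fix $\delta>0$. Modify $\phi$ outside a neighborhood of $\bar D'$ so that $\nabla\phi$ has compact support and $\phi\ge\min_{\partial D'}\phi-\delta$ off $D'$. Put

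$$c_t(w)=\sum_{j<t}(\Lambda-\Lambda_j)(w,\nabla\phi(w)),\qquad Y_t=\exp\big(\phi(w_t)/\eta+c_t(w_t)\big).$$

The functions $c_t$ are periodic in $t$, bounded and uniformly continuous. They vanish if $n=1$. By the exponential moment bounds,

$$\mathbb E[Y_{t+1}\mid w_t=w]\,/\,Y_t\longrightarrow e^{\Lambda(w,\nabla\phi(w))}\qquad(\eta\to0),$$

uniformly on $\bar D'$. For small $\eta$, the expected increment of $Y_t$ is therefore nonpositive on $D'\setminus U$, and at most $Ke^{\sup_U\phi/\eta}$ on $U$.

Let $N\le\nu/\eta$ be the exit step from $D'$. We may assume $\mathbb EN<\infty$. Optional stopping and Fatou's lemma give

$$e^{(\min_{\partial D'}\phi-\delta)/\eta}\le K\,\mathbb EY_N\le K'(1+\mathbb EN)\,e^{\sup_U\phi/\eta}.$$

Take logarithms, then let $\eta\to0$ and $\delta\to0$. □

Apply the lemma to $\kappa\phi$ with $\kappa\uparrow1$ and to shrinking balls $U$. By strict convexity of $\Lambda$, we obtain

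$$\Lambda(w,\nabla\phi)\le0\ \text{ and }\ \nabla\phi\ne0\ \text{ on }\bar D\setminus\{0\}\quad\Longrightarrow\quad BV\ge\min_{\partial D}\phi-\phi(0).\tag{6.3}$$

**Lemma 6.1.2.** *We have $BV\le\sup_{w\in\bar D}\inf_{y\notin\bar D}S(w,y)$.*

*Proof.* Call the right side $\bar S$ and fix a small rational $\delta>0$. Choose a finite $\delta$-net of $\bar D$. From each net point, choose a polygonal path with rational break times that ends outside $\bar D$ and has action at most $\bar S+\delta$. Join any $w\in\bar D$ to the net in time $\delta$. The resulting paths $\psi$ have uniformly bounded speed and duration, and action at most $\bar S+K\delta$.

Cut $\psi$ into linear blocks of small duration $h$, each corresponding to $\lfloor h/\eta\rfloor$ steps. Suppose that block $k$ starts with the chain at $x$, where $|x-\psi(kh)|\le\epsilon h$. Put $v=(\psi((k+1)h)-x)/h$ and choose $p$ with $\nabla_p\Lambda(x,p)=v$. These vectors $p$ are uniformly bounded.

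Tilt each step of the block by the density $e^{-p\cdot G_t-\Lambda_t(w_t,p)}$. The tilted increments have conditional mean $\eta\nabla_p\Lambda_t(w_t,p)$ and variance $O(\eta^2)$. By Doob's inequality, with tilted probability tending to one, the chain stays within $O(h)$ of $x$ and ends within $o(h)$ of $\psi((k+1)h)$. Here $\eta\to0$ first, and the estimates are uniform. On this event, the logarithm of the tilting density is

$$\big(p\cdot hv-h\Lambda(x,p)+o(h)\big)/\eta=\big(h\Lambda^*(x,v)+o(h)\big)/\eta .$$

Choose $\epsilon$ small, then $h$ small, and multiply over the blocks. From every starting point, the chain exits within a bounded time with probability at least $e^{-(\bar S+K'\delta)/\eta}$. The Markov property gives $\mathbb E\nu\le K_\delta e^{(\bar S+K'\delta)/\eta}$. □

Since $\partial D=\partial\bar D$, (6.2) shows that paths ending on $\partial D$ may be used in this lemma.

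**Lemma 6.1.3.** *If a positive definite quadratic form $\Psi$ satisfies $\nabla\Psi\cdot b>0$ off the origin, then $V$ exists and*

$$V=\frac1B\min_{y\in\partial D}S(0,y).\tag{6.4}$$

*Proof.* Every solution of $\dot w=-b$ tends to $0$, so $S(w,0)=0$. Lemma 6.1.2 then gives the upper bound.

For the lower bound, note that $u=S(0,\cdot)$ is locally Lipschitz. Where $u$ is differentiable, the triangle inequality for $S$ gives $\nabla u\cdot v\le\Lambda^*(w,v)$ for all $v$. Hence $\Lambda(w,\nabla u)\le0$ almost everywhere. By convexity and continuity, the mollifications $u_\epsilon$ satisfy $\Lambda(w,\nabla u_\epsilon)\le o(1)$ uniformly on $\bar D$.

Fix $\delta>0$. For small $\alpha>0$, we have $\Lambda(w,\alpha\nabla\Psi)\le-c$ on $\bar D\setminus B_\delta(0)$. So Lemma 6.1.1 applies to $(1-\kappa)u_\epsilon+\kappa\alpha\Psi$ for any $\kappa\in(0,1)$, once $\epsilon$ is small. Let $\epsilon,\kappa,\delta\to0$ in this order. □

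## 6.2 Proof of Theorem 3.2.1

We use two Gaussian identities. The second is an elementary instance of the fluctuation symmetries of statistical physics [14].

**Lemma 6.2.1.** *If $g\sim\mathcal N(\mu,C)$ with $C=\operatorname{diag}(c_i)\ne0$, then*

$$\mu_i\,\mathbb E\hat g_i\ge\mu_i^2\,\big(|\mu|^2+\operatorname{tr}C+2c_i\big)^{-1/2}.$$

*Proof.* We have $|g|^{-1}=\int_0^\infty(\pi t)^{-1/2}e^{-t|g|^2}dt$. Completing the square gives

$$\mathbb E\big[g_ie^{-t|g|^2}\big]=\frac{\mu_i}{1+2tc_i}\,\mathbb Ee^{-t|g|^2}=\mu_i\,\mathbb Ee^{-t(|g|^2+c_iZ)},$$

where $Z\sim\chi_2^2$ is independent of $g$. Thus $\mathbb E\hat g_i=\mu_i\,\mathbb E(|g|^2+c_iZ)^{-1/2}$ when $\mu_i\neq0$. Apply Jensen's inequality. □

**Lemma 6.2.2.** *Put $p_0=2B\Sigma^{-1}w$. Then $dQ=e^{-p_0\cdot g}dP$ is a probability law. Under $Q$, the pair $(A,g)$ has the law that $(A,-g)$ has under $P$, and $\mathrm{KL}(Q\|P)=p_0\cdot Hw$.*

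*Proof.* Given $A$, we have $g\sim\mathcal N(Aw,C)$ with $C=A\Sigma/B$ and $Cp_0=2Aw$. The conditional mass of the tilt is $\exp(-p_0\cdot Aw+p_0\cdot Cp_0/2)=1$. The tilted mean is $Aw-Cp_0=-Aw$. Finally, $\mathrm{KL}(Q\|P)=-p_0\cdot\mathbb E_Qg=p_0\cdot Hw$. □

**Existence.** We have $G=g+\rho A\hat g$. Put $Y=p_0\cdot A\hat g$. Given $A$, diagonalize $A$ and $\Sigma$ together and apply Lemma 6.2.1. This gives $\mathbb EY\ge0$ for all $w$. On $\bar D$ it gives

$$\mathbb EY\ge c\,\mathbb E|Aw|^2\ge c|Hw|^2\ge k_1\,p_0\cdot Hw\tag{6.5}$$

for some $k_1>0$. Since $p_0\cdot b=p_0\cdot Hw+\rho\,\mathbb EY$, Lemma 6.1.3 applies with $\Psi=w^\top\Sigma^{-1}w$.

**Upper bounds.** Suppose that a continuous field $v$ and a positive definite quadratic form $\phi$ satisfy

$$\Lambda^*(w,v(w))\le p_0\cdot Hw\le\nabla\phi\cdot v\qquad\text{on }\bar D.\tag{6.6}$$

Let $y$ minimize $\phi$ on $\partial D$. The ellipsoid $\{\phi\le\phi(y)\}$ lies in $\bar D$. A solution of $\dot w=-v$ from $y$ stays in this ellipsoid and tends to $0$. Its reversal has action at most $\phi(y)$. By (6.2) and (6.4), $BV\le\min_{\partial D}\phi$.

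Since $G$ is odd in $g$, Lemma 6.2.2 gives $-\mathbb E_QG=b$. By (6.1), the first inequality in (6.6) holds for $v=b$. By (6.5), the second holds for $\phi=Bw^\top\Sigma^{-1}w/(1+k_1\rho)$.

In the standard case, Lemma 6.2.1 gives $w_ib_i\ge\lambda_iw_i^2(1+\rho\lambda_i/\gamma)$ in an eigenbasis of $H$. So we may also take $\phi=Bw^\top(I+\rho H/\gamma)^{-1}w$, which proves (3.2).

**Lower bound.** On $\bar D$, we have $|Y|\le K|w|$ and $\mathbb EY\ge c|w|^2$. By Hoeffding's lemma, there is $k_2>0$ such that

$$\mathbb Ee^{-Y/k_2}\le1\qquad\text{on }\bar D.\tag{6.7}$$

Put $\kappa=1/(1+k_2\rho)$. Then $\kappa p_0\cdot G=\kappa\,p_0\cdot g+(1-\kappa)Y/k_2$. Hölder's inequality, Lemma 6.2.2 and (6.7) give $\Lambda(w,\kappa p_0)\le0$. By (6.3), $V(\rho)\ge\kappa\min_{\partial D}w^\top\Sigma^{-1}w$.

At $\rho=0$ the two bounds agree. This identifies $V(0)$ and proves (3.1). □

## 6.3 Proof of Theorem 3.2.2

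**Part (i).** Write $\mu=Hw$, $\tau=\operatorname{tr}H/B$ and $c_*=\lambda_{\max}/B$. Then $c_*\le\varepsilon\tau$ and $|\mu|\le\varepsilon\sqrt\tau$ on $\bar D$. Hence $\gamma\le(1+\varepsilon)\sqrt\tau$, and (3.2) gives $\beta\ge1-\varepsilon$.

For the other bound, it suffices to prove (6.7) with $k_2=\beta_1\lambda_{\max}/\sqrt\tau$ and $\beta_1=1+25\varepsilon$. This is the inequality $\mathbb Ee^{-t\mu\cdot\hat g}\le1$ with $t=2\sqrt\tau/(\beta_1c_*)$.

We use the dual form of Talagrand's transport inequality [15]. For a Gaussian vector $g$ with covariance at most $c_*I$, and bounded measurable $u$,

$$\ln\mathbb Ee^{u(g)}\le\mathbb E\sup_y\Big[u(y)-\frac{|y-g|^2}{2c_*}\Big].$$

If $|y-g|=x|g|$, then $|\hat y-\hat g|\le\min(2x,x+x^2)$. The first bound is the triangle inequality. The second is trivial for $x\ge1$. For $x<1$, the angle $\vartheta$ between $y$ and $g$ is acute with $\sin\vartheta\le x$, and $|\hat y-\hat g|\le\sin\vartheta+1-\cos\vartheta$.

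For $\alpha\ge0$, we have

$$\sup_{x\ge0}\big[\alpha\min(2x,x+x^2)-x^2/2\big]\le\tfrac12\alpha^2(1+8\alpha).$$

Indeed, the left side is at most $\alpha^2/(2-4\alpha)$ for $\alpha\le3/8$, and at most $2\alpha^2$ always. Take $u(y)=-t\mu\cdot\hat y$ and $\alpha=c_*t|\mu|/|g|^2$. With Lemma 6.2.1, we obtain

$$\ln\mathbb Ee^{-t\mu\cdot\hat g}\le t|\mu|^2\Big[-\frac1\gamma+\frac{c_*t}2\big(\mathbb E|g|^{-2}+8c_*t|\mu|\,\mathbb E|g|^{-4}\big)\Big].$$

Concavity of the logarithm gives

$$\mathbb Ee^{-x|g|^2}\le\prod_i(1+2x\lambda_i/B)^{-1/2}\le(1+2xc_*)^{-\tau/(2c_*)}.$$

Integrating against $x\,dx$ gives $\mathbb E|g|^{-4}\le(\tau-4c_*)^{-2}$, and hence $\mathbb E|g|^{-2}\le(\tau-4c_*)^{-1}$. Also, $8c_*t|\mu|\le16\varepsilon\tau$. The square bracket is therefore at most

$$\frac1{\sqrt\tau}\Big[-\frac1{1+\varepsilon}+\frac{1+12\varepsilon}{(1+25\varepsilon)(1-4\varepsilon)^2}\Big],$$

which is nonpositive for $\varepsilon\le1/100$.

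**Part (ii).** Put

$$q(x)=\min_{t\ge0}\frac{(t+x)^2}{2(t+\rho)}=\begin{cases}x^2/(2\rho),&x\le2\rho,\\2(x-\rho),&x\ge2\rho.\end{cases}$$

Then $W=\int_0^rq$.

For $w\in\bar D\setminus\{0\}$ and a bounded continuous $\alpha=\alpha(w)\ge0$, let $Q_w$ condition $g$ to lie within $\delta^2$ of $-(\alpha+\delta)\hat w$. Then $\hat g=-\hat w+O(\delta)$. The ascent point is $(|w|-\rho)\hat w+O(\delta)$, which lies in $D$ for small $\delta$. So $G=g+\rho H\hat g$ under $Q_w$. Bounding the Gaussian density from below on the conditioning ball, we get, uniformly in $w$ as $B\to\infty$,

$$-\mathbb E_{Q_w}G=\alpha\hat w+\rho H\hat w+O(\delta),\qquad\frac{\mathrm{KL}(Q_w\|P)}B\le\tfrac12\big|H^{-1/2}(\alpha\hat w+Hw)\big|^2+O(\delta)+o(1).$$

We follow this velocity field and apply (6.1). The costs below are actions divided by $B$, up to errors $O(\delta)+o(1)$.

If $|w|\le r-\rho$, all ascent points lie in $\bar D$, so the mean flow leads to $0$ at no cost. From there, move along an eigenvector with eigenvalue $\lambda$, taking $\alpha=\lambda(|w|-2\rho)_+$. By symmetry, the velocity stays on this axis. The cost per unit radius is $q(|w|)$, for a total of $W$.

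If $|w|>r-\rho$, take $\alpha=0$. The cost per unit radius is $|w|^2/(2\rho)$, for a total of at most $(r^3-(r-\rho)^3)/(6\rho)$. This is at most $W$: the claim is clear for $\rho\ge r/2$, and otherwise the difference is $r^2/2-3r\rho/2+7\rho^2/6>0$.

Lemma 6.1.2 now gives the upper bound.

Finally, let $\mathcal L=\lambda|w|^2/2$ everywhere, and let $\kappa\in[1/2,1)$. With $q=q(|w|)$, we claim that

$$-\kappa q\,\hat w\cdot G\le\frac{|g-\lambda w|^2}{2\lambda}-(1-\kappa)\lambda\rho q .$$

Write $g=-\lambda te$ with $t>0$ and $|e|=1$, so that $G=-\lambda(t+\rho)e$. Both sides are affine in $e\cdot\hat w$. The inequality holds at $e\cdot\hat w=1$ by the definition of $q$, and at $e\cdot\hat w=-1$ because $\kappa\ge1/2$. This proves the claim.

Since $B|g-\lambda w|^2/\lambda\sim\chi_d^2$, it follows that

$$\Lambda(w,\kappa^2Bq\hat w)\le-\tfrac d2\ln(1-\kappa)-\kappa(1-\kappa)B\lambda\rho q .$$

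This is negative on $\delta\le|w|\le r$ for large $B$. Lemma 6.1.1 gives $V\ge\kappa^2\int_\delta^rq$. Let $B\to\infty$, and then $\kappa\to1$ and $\delta\to0$. □

## 6.4 Proof of Theorem 3.3.1

The field $b$ does not depend on $\theta$, so (6.4) holds for $V_\theta$. Let $p_0=2Bw$ and $dQ=e^{-p_0\cdot g}dP$. Under $Q$, the covariances are unchanged, $g$ has mean $-Hw$, and $a$ has mean $(1-2\theta)Hw$. Also, $\mathrm{KL}(Q\|P)=p_0\cdot Hw$.

**Part (i).** Put $v=-\mathbb E_QG$. If $\theta>1/2$, Lemma 6.2.1 gives

$$w\cdot v\ge w^\top Hw+\rho(2\theta-1)|Hw|^2/\gamma .$$

So (6.6) holds with $\phi=B|w|^2/(1+\rho(2\theta-1)\lambda_{\min}/\gamma)$, and $V_\theta<r^2$.

If $\theta=1/2$, then $v=Hw$. Let $w\ne0$, and let $p$ attain the supremum defining $\Lambda^*(w,v)$. Jensen's inequality gives

$$\Lambda(w,p)=\ln\mathbb E_Q\,e^{(p_0-p)\cdot g-\rho\,p\cdot H\hat a}\ge(p-p_0)\cdot Hw .$$

Equality requires the exponent to be constant. Since $\hat a$ is bounded, this forces $p=p_0$ and then $Hp_0=0$, which is false. Thus $\Lambda^*(w,Hw)<p_0\cdot Hw$. The reversed gradient flow to a nearest boundary point therefore has action strictly less than $Br^2$.

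**Part (ii).** We have $\Lambda(w,(1+k\rho)p_0)=\ln\mathbb E_Qe^{-\rho Z}$, where

$$Z=k\,p_0\cdot g+(1+k\rho)\,p_0\cdot H\hat a .$$

For a small fixed $k>0$, Lemma 6.2.1 gives

$$\mathbb E_QZ\ge2B\big[(1-2\theta)|Hw|^2/\gamma-k\,w^\top Hw\big]\ge c|w|^2 .$$

Since $|Z|\le K|w|(1+|g|)$ for $\rho\le1$, we get $\mathbb E_Qe^{-\rho Z}\le1-c\rho|w|^2+K\rho^2|w|^2$. For small $\rho$, (6.3) gives the claim.

**Part (iii).** Let $|w|\le r$. The maximizer satisfies $|\epsilon|=\rho$ and $H(w+\epsilon)=\alpha\epsilon$, with $0<\alpha\le\lambda_{\max}(r+\rho)/\rho$. In an eigenbasis we have $w_i\epsilon_i\ge0$, since otherwise changing the sign of $\epsilon_i$ would increase the loss. Taking the inner product with $Hw$ gives

$$w^\top H\epsilon\ge|Hw|^2/\alpha\ge k\,w^\top Hw,\qquad k=\frac{\rho\lambda_{\min}}{(r+\rho)\lambda_{\max}}.$$

Hence $\Lambda(w,\kappa p_0)\le2B\kappa(\kappa-1-k)\,w^\top Hw$ for $\kappa>0$. Apply Lemma 6.1.1 with $D'=B_r(0)$, shrinking balls $U$, and $\kappa\uparrow1+k$. □

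## 6.5 Proof of Theorem 3.4.1

We work on a fixed compact set. Near $z$, the basin $\mathcal O$ is one side of the local stable manifold of $z$. On that manifold, $\mathcal L-\Delta\mathcal L\ge c|w-z|^2$. By compactness, $\partial\mathcal O\cap\{\mathcal L\le\ell\}$ shrinks to $z$ as $\ell\downarrow\Delta\mathcal L$. So in (ii), $D_\ell$ is a domain and its closure contains no critical points other than $0$ and $z$.

**Step 1: The function $f$.** The moments $\mathbb E\hat g$ and $\mathbb E\hat g\hat g^\top$ are bounded smooth functions of $m/\sqrt s$, odd and even respectively. Hence

$$\nabla F=H_w\mathbb E\hat g=O\big(\min(1,|m|/\sqrt s)\big),\qquad\mathbb E\hat g\hat g^\top=I/d+O(|m|^2/s).$$

With $T(w)=\operatorname{tr}H_w/(2d)$, it follows that

$$f=m\cdot\nabla T+f_0,\qquad|f_0|\le K_0|m|^2,$$

where $sK_0$ depends only on $\mathcal L$. Thus $J=T(z)-T(0)+J_0$, where $J_0=\int f_0(\Gamma_t)\,dt$ satisfies $|J_0|\le K_0\Delta\mathcal L$. This proves the last assertion of the theorem.

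By Lemma 6.2.1, $\mathbb E|tm+\xi|$ is strictly increasing in $t>0$ when $m\ne0$. So $F>F(0)$ away from critical points, while $F(z)=F(0)$. From now on, constants may depend on $s$.

**Step 2: Expansion of $\Lambda$.** Let $p=\frac2s(m+e)$, where $e=-\rho\nabla F+\rho^2\zeta$ and $\zeta\in\mathbb R^d$. We claim that

$$\tfrac s2\Lambda(w,p)=\rho^2(\zeta\cdot m-f)+O(\rho^3|m|+\rho^4),\tag{6.8}$$

$$\nabla_p\Lambda(w,p)=m+O(\rho|m|+\rho^2),\qquad b=m+O(\rho|m|+\rho^2),\tag{6.9}$$

uniformly for bounded $\zeta$.

Write $G=g+R(\hat g)$, where $R(u)=\nabla\mathcal L(w+\rho u)-m$. Tilting by $e^{-2m\cdot g/s}$ turns the law of $g$ into that of $-g$. Hence

$$\Lambda(w,p)=\ln\mathbb Ee^{2X/s},\qquad X=e\cdot g-(m+e)\cdot R(-\hat g).$$

Taylor's theorem gives $X=\rho X_1+\rho^2X_2+\rho^3\zeta\cdot H_w\hat g+O(\rho^3|m|+\rho^4)$, with

$$X_1=m\cdot H_w\hat g-\nabla F\cdot g,\qquad X_2=\zeta\cdot g-\nabla F\cdot H_w\hat g-\tfrac12\nabla^3\mathcal L[m,\hat g,\hat g].$$

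We have $\mathbb EX_1=0$, $|X_1|\le K|m|(1+|g|)$ and $\mathbb E\hat g=O(|m|)$. Inserting these facts in

$$\tfrac s2\Lambda=\mathbb EX+\tfrac1s\operatorname{Var}X+O\big((\rho|m|+\rho^2)^3\big)$$

proves (6.8). For (6.9), use $\mathbb ER(\pm\hat g)=O(\rho|m|+\rho^2)$ and

$$\nabla_p\Lambda=\mathbb E\big[(g-R(-\hat g))e^{2X/s}\big]\big/\,\mathbb Ee^{2X/s}.$$

**Step 3: Short moves.** Replace the law of $g$ by $\mathcal N(\mu,sI)$. Since $R=O(\rho)$, the resulting mean of $G$ is $\mu$ plus an $O(\rho)$-Lipschitz function of $\mu$. For small $\rho$, this map has a $2$-Lipschitz inverse. By (6.1), $\Lambda^*(w,v)\le2|v+b|^2/s$.

Consequently, any two points within $O(\delta)$ of the same critical point are joined, by a segment of unit duration, with action $O(\delta^2+\rho^4)$.

**Step 4: Test functions.** Fix $M\ge2K_0+1$. We construct $C^1$ functions $\chi_\pm$ with two properties. Near each critical point, $\chi_\pm=\pm M\mathcal L+\text{const}$. Away from the critical points,

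$$\pm(m\cdot\nabla\chi_\pm-f_0)>0.\tag{6.10}$$

In case (i), take $\chi_\pm=\pm M\mathcal L$ on $\bar D_{\ell'}$, where $\ell'<\Delta\mathcal L$ and $\bar D\subset D_{\ell'}$.

In case (ii), let $\Xi(w)$ be the integral of $f_0$ along the forward gradient flow from $w\in\mathcal O$. The flow and its spatial derivative decay exponentially, locally uniformly. So $\Xi\in C^1(\mathcal O)$ and $m\cdot\nabla\Xi=f_0$.

As $w\to z$ within $\mathcal O$, we have $\Xi(w)\to J_0$. Indeed, the trajectories converge to $\Gamma$ after time shifts, and any piece of a trajectory contributes at most $K_0$ times the drop of $\mathcal L$ along it.

Put $Y_\pm=M\mathcal L\mp\Xi$. Then $m\cdot\nabla Y_\pm\ge M|m|^2/2$ and $Y_\pm(0)=0$. At $z$, $Y_\pm$ tends to $y_\pm=M\Delta\mathcal L\mp J_0>0$. Choose smooth functions $\Theta_\pm$ that are constant near $0$ and near $y_\pm$, and satisfy

$$0\le\Theta_\pm'<1,\qquad\Theta_\pm(y_\pm)-\Theta_\pm(0)\ge y_\pm-1/M .$$

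Define $\chi_\pm=\pm(M\mathcal L-\Theta_\pm(Y_\pm))$. These functions have the required form near $0$ and $z$, and we extend them across the stable manifold near $z$ by that form. They are then $C^1$ near $\bar D_{\ell'}$ for some $\ell'\in(\Delta\mathcal L,\ell]$ depending on $M$. The left side of (6.10) equals $(1-\Theta_\pm')\,m\cdot\nabla Y_\pm>0$, or $M|m|^2\mp f_0$ on the extension. Moreover,

$$\chi_\pm(z)-\chi_\pm(0)=J_0+O(1/M).$$

In both cases, set

$$\phi_\pm=\tfrac2s\big(\mathcal L-\rho F+\rho^2(T+\chi_\pm)\big).$$

In a small neighborhood of the critical points we have $M|m|\le1$, so $\zeta=\nabla(T+\chi_\pm)$ is bounded independently of $M$. There (6.8) gives

$$\pm\tfrac s2\Lambda(w,\nabla\phi_\pm)\ge\tfrac12M\rho^2|m|^2-K(\rho^3|m|+\rho^4),$$

with $K$ independent of $M$. By nondegeneracy, this is positive at distance at least $\delta:=K_1\rho/\sqrt M$ from the critical points, for a suitable $K_1$ independent of $M$. Outside that neighborhood, (6.8) and (6.10) give positivity for small $\rho$. Thus, for $\rho\le\rho_0(M)$,

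$$\Lambda(w,\nabla\phi_-)<0<\Lambda(w,\nabla\phi_+)\qquad\text{on }\bar D_{\ell'}\setminus\big(B_\delta(0)\cup B_\delta(z)\big).\tag{6.11}$$

We may assume $\rho^2\le\delta$. Then $\phi_\pm$ varies by $O(\delta^2)$ on balls of radius $O(\delta)$ about the critical points.

**Step 5: Lower bounds.** Apply Lemma 6.1.1 to $\phi_-$ with $U=B_\delta(0)$. In case (i), take $D'=D$.

In case (ii), take $D'=D_{\ell'}\setminus\bar B_\delta(z)$. Its boundary has three parts.

- On $\{\mathcal L=\ell'\}$, we have $\phi_->\phi_-(z)$ for small $\rho$.
- On the stable manifold outside $B_\delta(z)$, we have $\phi_--\phi_-(z)\ge c|w-z|^2-O_M(\rho^2|w-z|)>0$.
- On $\partial B_\delta(z)$, we have $\phi_-\ge\phi_-(z)-O(\delta^2)$.

Therefore $BV\ge\min_{\partial D}\phi_--\phi_-(0)-O(\delta^2)$ in case (i), and $BV\ge\phi_-(z)-\phi_-(0)-O(\delta^2)$ in case (ii).

**Step 6: Upper bounds.** In case (i), let $y$ minimize $\phi_+$ on $\partial D$. In case (ii), take $y\in\Gamma$ at distance $K_2\delta$ from $z$, with the constant $K_2$ so large that $\mathcal L(y)<\min_{\bar B_\delta(z)}\mathcal L$.

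Put $v=\nabla_p\Lambda(w,\nabla\phi_+)$. By (6.9), $v\cdot m\ge|m|^2/2$ outside the two balls. So a solution of $\dot w=-v$ from $y$ decreases $\mathcal L$, stays in $\mathcal O$, avoids $B_\delta(z)$ and reaches $\bar B_\delta(0)$. Along its reversal, (6.11) gives

$$\Lambda^*(w,v)=\nabla\phi_+\cdot v-\Lambda(w,\nabla\phi_+)\le\nabla\phi_+\cdot v .$$

With Step 3, this gives a path from $0$ to $\partial D$ with action at most $\phi_+(y)-\phi_+(0)+O(\delta^2)$.

From any point of $\bar D$, the flow $\dot w=-b$ has zero action. By (6.9), it either leaves $\bar D$ or reaches one of the two balls. Step 3 and Lemma 6.1.2 therefore give $BV\le\phi_+(y)-\phi_+(0)+O(\delta^2)$.

Since $Bs=\sigma^2$, Steps 5 and 6 with $M$ fixed prove the expansion in (i). In case (ii), they give

$$V=\frac2{\sigma^2}\big[\Delta\mathcal L+\rho^2J+O(\rho^2/M)\big]\qquad\text{for }\rho\le\rho_0(M),$$

and $M$ is arbitrary.

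Finally, at $\rho=0$, Steps 5 and 6 apply to $\phi_\pm=(1\pm\delta)2\mathcal L/s$ for any small $\delta$. Hence $V(0)$ equals the leading term in each expansion. □

## 6.6 Proof of Theorem 4.1

Write $\Lambda^\rho$ for the function $\Lambda$ of SAM with radius $\rho$. Since $G=g+\rho A\hat g$ is affine in $\rho$, Hölder's inequality gives

$$\tfrac1n\Lambda^\rho+\big(1-\tfrac1n\big)\Lambda^0\ge\Lambda^{\rho/n}.$$

The left side is the function $\Lambda$ of the periodic scheme. So the action of any path under that scheme is at most its action under SAM with radius $\rho/n$. The two schemes have the same field $b$, so Lemma 6.1.3 applies to both. The claim follows from (6.4) and (3.1). □
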